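# Branch-and-Cut Solves All-Pairs OSPF/ECMP Routing Optimization in ETH-Optimal Time

Claude

*Autonomous unpublished manuscript*

**Keywords:** IP networks, OSPF routing optimization, ECMP flow, Branch-and-cut, Exponential Time Hypothesis

## Abstract

Link weights that make shortest-path traffic fit into given capacities are NP-hard to find, and exact solutions are sought by branch-and-cut. We determine the exponential order of this task. Consider a network with $n$ nodes, $m\ge n$ links and $k$ destinations, and put $\Phi=m\log(2+nk/m)$. We show that weights generate only $2^{O(\Phi)}$ routing configurations. Consequently, branch-and-cut with a suitable branching order solves both the ECMP and the single-path problem in time $2^{O(\Phi)}$, up to a polynomial factor.

Under the Exponential Time Hypothesis (ETH), and for binary-coded data, the exponent is optimal up to a constant for both problems when $k\ge m/n$. This covers all-pairs traffic at every density. For sparse networks with all-pairs traffic, optimality persists with polynomially bounded data. Under the same hypothesis, if $k=o(m/n)$ and $m\le n^{2-\varepsilon}$, the ECMP problem with binary-coded data needs time $2^{\Omega(m)}$, while the single-path problem is solved in time $2^{o(m)}$.

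## 1 Introduction

An operator running OSPF or IS-IS controls traffic through one number per link. Routers forward packets along paths that are shortest for these weights. They either divide traffic evenly among tied outgoing links (ECMP), or the weights are chosen so that no ties occur (single-path routing). Choosing the weights is NP-hard [2], [3], and also hard to approximate [4], [5].

Exact methods use binary variables that tell which links serve which destinations. Combinations that no weights can generate are removed by valid inequalities [1], [6], [7]. Tomaszewski, Pióro, Dzida, Mycek and Zagożdżon [1] identify the representation of the set $\mathcal U$ of admissible routing vectors as the decisive issue. They report very large search trees already for six nodes, and note that ECMP is much harder than single-path routing in practice. This raises three questions. How large must the search tree be? Could another kind of algorithm do essentially better? Is the extra difficulty of ECMP inherent?

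The closest earlier results concern counting. Graham, Yao and Yao [8] proved that a complete graph on $n$ nodes has only $2^{O(n^2)}$ shortest-path patterns. Cizma and Linial [9] sharpened the constants in the undirected case. These bounds do not reflect the number of links or destinations. Enumerating the weights themselves does not help, since one weight may need $\Theta(n^2)$ bits [10]. We know of no earlier matching upper and lower bounds on the running time of weight optimization.

We show that the three questions are governed by the quantity
$$\Phi=m\log(2+nk/m).$$
Section 2 formulates the problem and states the main theorem. Section 3 proves that $\log|\mathcal U|=O(\Phi)$, and deduces that $\mathcal U$ has a polynomial-size formulation with $O(\Phi)$ binary variables and no big $M$. In Section 4 the LP-generated cuts of [1] are shown to give a search tree with $2^{O(\Phi)}$ nodes.

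Section 5 proves that this is optimal for $k\ge m/n$. The bound is unconditional for trees that branch on routing variables and use capacity-independent cuts, and it holds under ETH for all algorithms. Section 6 separates ECMP from single-path routing, under ETH, when $k=o(m/n)$ and $m\le n^{2-\varepsilon}$. The reductions in these two sections use binary-coded data. Section 7 shows that polynomially bounded data suffice for sparse networks with all-pairs traffic, where $\Phi=\Theta(n\log n)$.

## 2 Routing problem formulation

The network is a directed graph $G=(\mathcal V,\mathcal E)$ with $n$ nodes and $m$ links. Link $e$ leads from $a(e)$ to $b(e)$ and has capacity $c_e$. The set of links leaving $v$ is $\delta^+(v)$. There is a set $\mathcal D$ of $k$ destinations, and $h_{vt}$ is the demand from $v$ to $t\in\mathcal D$. *All-pairs traffic* means $\mathcal D=\mathcal V$. Capacities and demands are non-negative integers coded in binary. We assume $1\le k\le n\le m\le n^2$, and logarithms are to base 2.

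Let $\mathcal R$ be the set of pairs $(v,t)$ such that $t\in\mathcal D\setminus\{v\}$ is reachable from $v$. Let $\mathcal A$ be the set of pairs $(e,t)$ such that $t\in\mathcal D\setminus\{a(e)\}$ equals $b(e)$ or is reachable from it. For weights $w>0$ and $(e,t)\in\mathcal A$, put $u_{et}(w)=1$ if $e$ begins a shortest path from $a(e)$ to $t$, and $u_{et}(w)=0$ otherwise. The vectors $u(w)$ are called *admissible* and form the set $\mathcal U$.

Introduce variables $r_{vt}$ for $(v,t)\in\mathcal R$, put $r_{tt}=0$, and define the linear forms
$$\sigma_{et}(w,r)=r_{b(e)t}+w_e-r_{a(e)t},\qquad (e,t)\in\mathcal A .$$
A binary vector $u$ is admissible if, and only if, it satisfies (1a) and some $(w,r)$ satisfies (1b):
$$\sum_{e\in\delta^+(v):\,(e,t)\in\mathcal A}u_{et}\ge 1,\qquad (v,t)\in\mathcal R, \tag{1a}$$
$$w\ge 1,\qquad \sigma_{et}=0\ \text{ if } u_{et}=1,\qquad \sigma_{et}\ge 1\ \text{ if } u_{et}=0. \tag{1b}$$
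Indeed, suitably scaled weights and their distances satisfy (1b). Conversely, (1b) makes $r_{vt}$ at most the distance from $v$ to $t$. By (1a), following links with $u_{et}=1$ leads from $v$ to $t$ along a path of length $r_{vt}$. Hence $r$ is the vector of distances.

Condition (1a) is not imposed in [1]. It only completes the routing at nodes that carry no traffic to $t$, and does not change the feasible flows. The set $\mathcal U_1\subseteq\mathcal U$ of *single-path* vectors is defined by equality in (1a). If some shortest paths are unique, a small generic perturbation of the weights keeps them and gives a vector in $\mathcal U_1$.

Each $u\in\mathcal U$ determines flows $x(u)=(x_{et})$: every node divides all its traffic for $t$ equally among its outgoing links with $u_{et}=1$. For an objective $f$ computable in polynomial time, the ECMP problem is
$$\mathbf P:\qquad \max\Big\{f(x(u),u):\ u\in\mathcal U,\ \ \sum_{t\in\mathcal D}x_{et}(u)\le c_e\ \text{ for } e\in\mathcal E\Big\}. \tag{2}$$
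The single-path problem $\mathbf P_1$ has $\mathcal U_1$ in place of $\mathcal U$.

A network has *order* $(n,m,k)$ if it has $O(n)$ nodes, $O(m)$ links and $O(k)$ destinations. The function $\Phi$ increases in each argument, and changes by a constant factor when its arguments do. In lower bounds, $m=m(n)$ and $k=k(n)$ are any *regular* functions. This means that they are non-decreasing and computable in polynomial time, and that $m(2n)=O(m(n))$ and $k(2n)=O(k(n))$. All running times omit a factor polynomial in the input length. ETH states that, for some $c>0$, 3-SAT with $N$ variables cannot be decided in time $2^{cN}$ [11].

**Theorem 2.1.**

*(a) Problems $\mathbf P$ and $\mathbf P_1$ can be solved by branch-and-cut in time $2^{O(\Phi)}$ and polynomial space. If $k\le m/n$, the time for $\mathbf P_1$ is $2^{O(nk\log(2m/(nk)))}$.*

*Under ETH, the following holds for regular $m,k$ and networks of order $(n,m,k)$.*

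*(b) If $k\ge m/n$, feasibility of neither problem can be decided in time $2^{o(\Phi)}$.*

*(c) If $m\le n^{2-\varepsilon}$ for a fixed $\varepsilon>0$, feasibility of $\mathbf P$ cannot be decided in time $2^{o(m)}$, even with one destination. Without the restriction on $m$, it cannot be decided in time $2^{o(m/\log^2 n)}$.*

*(d) If $m=k=n$, feasibility of neither problem can be decided in time $2^{o(n\log n)}$, even for acyclic networks with in- and out-degrees at most 2 and data bounded by a polynomial in $n$.*

For $k\le m/n$ we have $\Phi=\Theta(m)$. So, under ETH and for $m\le n^{2-\varepsilon}$, the exponent $\Phi$ is optimal for $\mathbf P$ in both ranges of $k$. Problem $\mathbf P_1$ has an exponent of the same order when $k\ge m/n$, and of smaller order when $k=o(m/n)$.

All our reductions start from the following problem. A *sparse system of size $N$* has at most $N$ binary unknowns and at most $N$ equations. Each equation says that a sum of one, two or three distinct unknowns equals 1. Each unknown occurs in one, two or three equations. An *occurrence* is an unknown together with an equation containing it.

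**Lemma 2.2.** *Under ETH, solvability of sparse systems of size $N$ cannot be decided in time $2^{o(N)}$.*

**Proof.** By the sparsification lemma [11], 3-SAT cannot be decided in time subexponential in the number of clauses. We apply the standard reduction to one-in-three satisfiability. A variable that appears $p$ times is replaced by a cycle of $2p+2$ unknowns in which consecutive unknowns sum to 1. This supplies a separate copy of either literal for each appearance. A clause $\ell_1\vee \ell_2\vee \ell_3$ is replaced by
$$\bar \ell_1+Y_1+Y_2=1,\qquad \ell_2+Y_2+Y_3=1,\qquad \bar \ell_3+Y_3+Y_4=1,$$
with four new unknowns. These equations are solvable exactly when the clause is true. The size of the system is linear in the number of clauses. □

To prove (b)–(d), we embed every sparse system of size $N(n)$, in polynomial time, in a network of order $(n,m,k)$. Here $N(n)$ is proportional to the exponent in question. For a given system we take the least $n$ that suffices. By regularity, $N(n)$ exceeds the size of the system by at most a constant factor, and Lemma 2.2 applies.

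## 3 Number of admissible routings

Let $\mathcal K=\{(w,r):\sigma_{et}(w,r)\ge0 \text{ for all } (e,t)\in\mathcal A\}$ and $T(u)=\{(e,t):u_{et}=1\}$. For a multiset $\mathcal M$ of pairs from $\mathcal A$, let $\sigma_{\mathcal M}$ be the sum of their forms. The idea of identifying a routing by such a sum comes from [8]; see also [9, Section 5].

**Lemma 3.1.** *Let $u\in\mathcal U$. Let $\mathcal M$ be a multiset of pairs from $T(u)$ whose forms span the forms of all pairs in $T(u)$. Then $(e,t)\in T(u)$ if, and only if, $\sigma_{et}$ vanishes on $\mathcal K\cap\{\sigma_{\mathcal M}=0\}$. In particular, $\sigma_{\mathcal M}$ determines $u$.*

**Proof.** On this set the forms from $\mathcal M$ are non-negative and sum to zero. Hence they all vanish, and so does their span. Conversely, a solution of (1b) belongs to the set and has $\sigma_{et}\ge1$ for every pair outside $T(u)$. □

A spanning family may have about $nk$ members, which is far more than $\Phi$ in a sparse network. The new step is to repeat its members so that the unknown coefficients of $r$ cancel everywhere except at about $m/k$ nodes. These nodes are chosen by sampling, as in shortest-path algorithms [12]. A related compression of long paths is used in [10] to estimate determinants.

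**Proposition 3.2.** *Let $L=\max\{1,nk/m\}$. Then*
$$|\mathcal U|\le(5L)^{6m}=2^{O(\Phi)}.$$
*If $nk\le m$, then also $|\mathcal U_1|\le(24m/(nk))^{nk}$.*

**Proof.** Fix $u\in\mathcal U$. For each $(v,t)\in\mathcal R$ select one link $e\in\delta^+(v)$ with $u_{et}=1$. The links selected for $t$ form a tree directed to $t$. The $|\mathcal R|$ selected forms are linearly independent, because their $r$-parts are triangular. There are $m+|\mathcal R|$ variables. Hence at most $m$ *additional* pairs from $T(u)$ complete the selected pairs to a spanning family.

Put $\eta=\min\{n,\lceil m/k\rceil\}$. Then $n/\eta\le L$ and $\eta k\le2m$. Choose a uniformly random set $\mathcal H$ of $\eta$ nodes. For $(v,t)\in\mathcal R$, follow the tree of $t$ from $v$ to the first node after $v$ that lies in $\mathcal H\cup\{t\}$. Call this non-empty path $Q_{vt}$.

In any fixed ordering of $\mathcal V$, the first element of $\mathcal H$ has expected position $(n+1)/(\eta+1)\le n/\eta$. So the expected number of links of $Q_{vt}$ is at most $L$. Since $|\mathcal R|\le nk\le mL$, we can fix $\mathcal H$ so that these paths have at most $mL^2$ links in total.

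Form $\mathcal M$ from the additional pairs and one copy of $(e,t)$ for every appearance of a link $e$ in a path $Q_{vt}$. Each selected link begins one of these paths, so Lemma 3.1 applies. If $Q_{vt}$ ends in $v'$, its forms sum to $w(Q_{vt})+r_{v't}-r_{vt}$. Therefore
$$\sigma_{\mathcal M}=\sum_{e\in\mathcal E} y_ew_e+\sum_{(v,t)\in\mathcal R:\,v\in\mathcal H}\nu_{vt}r_{vt}+\sum_{(v,t)\in\mathcal R}(\gamma^+_{vt}-\gamma^-_{vt}-1)\,r_{vt}. \tag{3}$$
Here $y,\nu,\gamma^+,\gamma^-$ are non-negative integer vectors. The vector $\nu$ counts the ends of the paths. The vectors $\gamma^+$ and $\gamma^-$ count the heads and the tails of the links in the additional pairs.

There are $\binom{S+d}{d}$ non-negative integer vectors of dimension $d$ with sum at most $S$. Using $\binom{i+j}{j}\le(3(i+j)/j)^j$, we obtain the following bounds.

| Vector | Dimension at most | Sum at most | Number of possibilities at most |
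|---|---|---|---|
| $y$ | $m$ | $mL^2+m$ | $(9L^2)^m$ |
| $\nu$ | $2m$ | $mL$ | $(9L/2)^{2m}$ |
| each of $\gamma^+,\gamma^-$ | $mL$ | $m$ | $(6L)^m$ |

There are at most $2^n\le2^m$ sets $\mathcal H$. The tuple $(\mathcal H,y,\nu,\gamma^+,\gamma^-)$ determines (3), and hence $u$. Thus $|\mathcal U|\le(13122L^6)^m\le(5L)^{6m}$.

If $u\in\mathcal U_1$ and $nk\le m$, there are no additional pairs and $\mathcal H=\mathcal V$. Each $Q_{vt}$ is then one link, so $y$ and $\nu$ have sums at most $nk$. The number of tuples is at most $\binom{m+nk}{nk}\binom{2nk}{nk}\le(24m/(nk))^{nk}$. □

Section 5 shows that the bound $2^{O(\Phi)}$ is attained for every order $(n,m,k)$. The next proposition therefore determines, up to a constant, the worst-case number of integer variables needed to represent $\mathcal U$. The usual formulation has up to $mk$ of them.

**Proposition 3.3.** *Every mixed-integer linear formulation whose projection is $\mathcal U$ has at least $\log|\mathcal U|$ integer variables. Such a formulation with $O(\Phi)$ binary variables, all other variables continuous, and all coefficients in $\{0,\pm1\}$ can be constructed in polynomial time.*

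**Proof.** The first claim follows by the parity argument of [13]. Choose one solution for each $u\in\mathcal U$. If the integer variables of two chosen solutions had the same parities, their midpoint would be a solution with fractional $u$.

For the second claim, code the tuple from the preceding proof by $O(\Phi)$ bits, using the lexicographic ranks of the four vectors. Ranks are decoded in polynomial time by means of binomial coefficients. Given a bit string, decode it, form (3), and use linear programming to find the pairs described in Lemma 3.1. Output the resulting vector if it passes test (1). If it does not, or if decoding fails, output the routing vector of unit weights.

The range of this polynomial-time procedure is exactly $\mathcal U$. Convert it to a polynomial-size circuit with NOT and AND gates. Express the gates in the standard way, by $z=1-z'$ and by $\max\{0,z'+z''-1\}\le z\le\min\{z',z''\}$. Binary inputs force all other variables to take their correct binary values. □

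## 4 Valid inequalities and branching

We use the inequalities of [1],
$$\sum_{(e,t)\in\mathcal I^1}(1-u_{et})+\sum_{(e,t)\in\mathcal I^0}u_{et}\ge1. \tag{4}$$
Suppose that some variables $u_{et}$ are fixed, and that their rows in (1b), together with $w\ge1$, are infeasible. Take a Farkas certificate. Let $\mathcal I^1$ and $\mathcal I^0$ be the pairs in its support that are fixed to 1 and to 0, respectively. Then (4) is violated by the fixed values. It is valid for $\mathcal U$, because the same certificate applies to every binary vector that violates it. This is essentially Proposition 4.2 of [1].

Order the destinations as $t_1,\dots,t_k$, and run a depth-first search with the following rules.

1. Branch on all variables of $t_j$ before any variable of $t_{j+1}$.
2. Close a node as soon as its fixed values contradict (1a), taken with equality in the case of $\mathbf P_1$.
3. Whenever the variables of a destination have all been fixed, test (1b) for the destinations completed so far. If it is infeasible, close the node by a cut (4).
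4. At each remaining leaf, compute $x(u)$, check the capacities and evaluate $f$.

Further cuts and bounds may be used to close additional nodes.

**Proposition 4.1.** *This procedure solves $\mathbf P$ or $\mathbf P_1$ with at most $1+k2^{m+1}|\mathcal U|$ nodes. For $\mathbf P_1$ the number of nodes is also at most $1+2km(1+m/n)^n|\mathcal U_1|$.*

**Proof.** No vector of $\mathcal U$ (or $\mathcal U_1$) is removed, and each remaining leaf is such a vector. So the procedure is correct.

Consider a node that has just passed the test for $t_1,\dots,t_j$, with a solution $(w,r)$. By (1a), its fixed values agree with $u(w)$ on these destinations. In the case of $\mathbf P_1$, after a perturbation of $w$, they agree with a vector of $\mathcal U_1$. Hence at most $|\mathcal U|$, or $|\mathcal U_1|$, nodes pass the $j$-th test.

Branching on the next destination creates at most $2^{m+1}$ nodes below each of them. For $\mathbf P_1$, every node on which we branch extends to a choice of one outgoing link at each relevant router. The number of such choices is at most $\prod_v(1+|\delta^+(v)|)\le(1+m/n)^n$. Each choice accounts for at most $m$ branchings. Summing over the destinations gives both bounds. □

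Each node takes polynomial time, and a cut may be discarded after use. For $nk\le m$ we have $\log(1+m/n)\le k\log(2m/(nk))$. Thus Propositions 3.2 and 4.1 prove Theorem 2.1(a).

## 5 Lower bounds for many destinations

We define a network $G(p,g,q)$ in which each of $pg$ link weights selects one of $q+1$ positions. It consists of:

- node-disjoint *bottleneck* links $A,B,C_1,\dots,C_g$;
- sources $s_1,\dots,s_p$, each linked to $a(A)$ and to every $a(C_i)$;
- sources $s'_1,\dots,s'_p$, each linked to $a(B)$ and to every $a(C_i)$;
- for each $i\le g$, two chains of destinations $t_{i1},\dots,t_{iq}$ and $t'_{i1},\dots,t'_{iq}$, with neighbours linked in both directions;
- for each $i\le g$, the links $b(A)\to t_{i1}$, $\ b(C_i)\to t_{iq}$, $\ b(C_i)\to t'_{i1}$ and $b(B)\to t'_{iq}$.

Demands are placed on the pairs $(s_l,t_{ij})$ and $(s'_l,t'_{ij})$. A pair of the first kind has exactly two simple paths, through $A$ and through $C_i$. A pair of the second kind also has two, through $C_i$ and through $B$. All other pairs have at most one. Links other than the bottlenecks get capacity equal to the total demand.

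**Lemma 5.1.**

*(i) For every $\xi\in\{0,\dots,q\}^{p\times g}$ there is a vector $u^\xi\in\mathcal U_1$ with the following routes. For $j\le\xi_{li}$, the demands $(s_l,t_{ij})$ and $(s'_l,t'_{ij})$ use $A$ and $C_i$, respectively. For $j>\xi_{li}$, they use $C_i$ and $B$.*

*(ii) For any weights and any $l,i$, the fractions of the demands $(s_l,t_{i1}),\dots,(s_l,t_{iq})$ carried by $A$ form a run of ones, then at most one value $1/2$, then a run of zeros. Either run may be empty.*

**Proof.** (i) Give weight $q+1$ to the links $s_l\to a(A)$ and $s'_l\to a(B)$. Give weight $2\xi_{li}+1$ to $s_l\to a(C_i)$, and weight $2(q-\xi_{li})+1$ to $s'_l\to a(C_i)$. All other weights are 1. For either kind of demand, the length of the first path minus the length of the second is $2(j-\xi_{li})-1$.

(ii) As $j$ grows, the path through $A$ gets strictly longer and the path through $C_i$ gets strictly shorter. □

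For $k\ge m/n$ we take
$$p=n,\qquad g=\lceil m/n\rceil,\qquad \beta=\lfloor\log(2nk/m)\rfloor,\qquad q=2(2^\beta-1). \tag{5}$$
Then $gq\le8k$, so the network has order $(n,m,k)$. Also $\log(2+nk/m)\le\beta+1\le2\beta$, so $pg\beta\ge\Phi/2$. Lemma 5.1 now gives $|\mathcal U_1|\ge(q+1)^{pg}\ge2^{\Phi/2}$.

For $k<m/n$, link $n$ sources to each of $\lceil m/n\rceil+1$ middle nodes, and link these to one destination. Every source can use any non-empty set of its links, so $|\mathcal U|\ge2^m\ge2^{\Phi/2}$. Hence the largest value of $\log|\mathcal U|$ is $\Theta(\Phi)$ for every order.

We next bound the search tree without any complexity assumption. Call a linear inequality a *routing cut* at a tree node if it holds for $(x(u),u)$ for all $u\in\mathcal U$ (or $\mathcal U_1$) that agree with the values fixed there, whether or not they respect the capacities. All cuts proposed in [1] are of this kind. Cuts derived from capacity constraints need not be. The proof adapts Jeroslow's parity example [14].

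**Proposition 5.2.** *For $k\ge m/n$ there is an infeasible instance of order $(n,m,k)$, with all positive demands equal, that has the following property. If we branch on the variables $u_{et}$ and use only capacity constraints and routing cuts, then $2^{\Omega(\Phi)}$ leaves are needed to prove infeasibility. This holds for both $\mathbf P$ and $\mathbf P_1$.*

**Proof.** Use (5). Choose $T<pgq$ such that at least $(q+1)^{pg}/(pgq+1)$ arrays $\xi$ have sum $T$. Let all demands be 4, and put
$$c_A=4T+1,\qquad c_B=4pgq-4T-1,\qquad c_{C_i}=4pq .$$
These capacities sum to the total demand, so a feasible routing must saturate $A$. The load of $A$ is always even, so the instance is infeasible.

Suppose that $u^\xi$ and $u^{\xi'}$ agree with the fixed values of the same leaf, where $\xi\ne\xi'$ both have sum $T$. Obtain $\xi''$ from $\xi$ by adding 1 to an entry in which $\xi'$ is larger. Wherever $u^{\xi''}$ differs from $u^\xi$, it agrees with $u^{\xi'}$. So it belongs to the same leaf.

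Combine the points $(x(u),u)$ for $u^\xi$ and $u^{\xi''}$ with coefficients $3/4$ and $1/4$. The result satisfies all routing cuts and all capacity constraints, so the leaf cannot be closed. Hence the arrays with sum $T$ lie in different leaves. □

The next proposition proves Theorem 2.1(b). Grouping unknowns into blocks and listing their partial sums is a standard device, used for example in [15].

**Proposition 5.3.** *For $k\ge m/n$, a sparse system of size $\Phi/2$ can be transformed in polynomial time into an instance of order $(n,m,k)$ such that $\mathbf P_1$ is feasible if the system is solvable, and $\mathbf P$ is infeasible otherwise.*

**Proof.** Give the equations the values $1,4,4^2,\dots$, and let $\tau$ be the sum of these values. Let $\omega_j$ be the total value of the equations containing the unknown $X_j$. An equation has at most three unknowns, so no carries occur in base 4. The system is therefore equivalent to $\sum_j\omega_jX_j=\tau$.

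Use (5), and divide the unknowns into $pg$ blocks of at most $\beta$ elements, indexed by pairs $(l,i)$. For each block, list the distinct subset sums of its numbers $\omega_j$. Append larger integers, all exceeding $\tau$, until the list has $2^\beta$ elements $0=\lambda_0<\lambda_1<\cdots$. The system is solvable exactly when one element can be chosen from each list so that the total is $\tau$.

Put $K=pg+1$. For the list of block $(l,i)$ define
$$F_{li}(2j)=2K\lambda_j,\qquad F_{li}(2j+1)=2K\lambda_j+1 .$$
This function is strictly increasing on $\{0,\dots,q\}$, and $F_{li}(0)=0$. Give each of the demands $(s_l,t_{ij})$ and $(s'_l,t'_{ij})$ the volume $F_{li}(j)-F_{li}(j-1)$. Put
$$c_{C_i}=\sum_lF_{li}(q),\qquad c_A=2K\tau,\qquad c_B=\sum_ic_{C_i}-2K\tau .$$
We have $c_B\ge0$ because $\sum_j\omega_j\ge\tau$.

The routing $u^\xi$ loads each $C_i$ with exactly $c_{C_i}$. It loads $A$ with $\sum_{l,i}F_{li}(\xi_{li})$ and $B$ with the remaining traffic. So a solution of the system gives a feasible single-path routing.

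Conversely, a feasible ECMP routing saturates $A$, because the bottleneck capacities sum to the total demand. By Lemma 5.1(ii), block $(l,i)$ contributes to $A$ either a value of $F_{li}$ or the mean of two consecutive values. Modulo $K$, a value at an even argument is 0, a value at an odd argument is 1, and a mean is $1/2$. These remainders sum to at most $pg<K$, so all of them are 0. We have thus chosen one element from each list, with total $\tau$. □

For $m=k=n$ we have $g=1$, and the underlying undirected graph is series-parallel. So, under ETH, time $2^{o(n\log n)}$ is impossible even on planar networks of treewidth 2.

## 6 ECMP with one destination

With one destination, a single-path routing makes only $n$ choices, while ECMP makes one choice per link. The obstacle to using these choices is that a node sends the same amount on every link it selects. We must therefore express about $m$ unknowns through only $O(n)$ distinct volumes.

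Consider a set of *cells*, each of which is a pair (row, digit). A *rectangle* is a subset of the cells of the form $R\times S$, where $R$ is its row set and $S$ its digit set. An *exact cover* is a subfamily of given rectangles that contains every cell exactly once.

**Lemma 6.1.** *Let $q^{2d}\ge N$. A sparse system of size $N$ can be transformed into an equivalent exact cover problem with $O(dN)$ distinct rectangles, in time polynomial in $d$ and $q^{2d}$. Each rectangle has at most two rows, and each cell lies in one to three rectangles. Only $O(dq^{d+1})$ different row sets and digit sets appear.*

**Proof.** We use the rearrangeability theorem for Beneš networks [16]. It states that every permutation of $\{1,\dots,q\}^{2d}$ is a product of $4d-1$ permutations, the $l$-th of which changes only coordinate $\min\{l,4d-l\}$. The factors are found by bipartite edge colouring.

Give the unknowns distinct addresses in $\{1,\dots,q\}^{2d}$, and do the same for the equations. By König's theorem, the occurrences split into three matchings, of colours $c=1,2,3$. Extend each matching to a permutation and factor it. Every occurrence thus gets a sequence of addresses $z_0,\dots,z_{4d-1}$, leading from its unknown to its equation. Append $z_{4d}=z_{4d-1}$.

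Write $z=(z',z'')$, with $d$ coordinates in each half. Step $l<4d$ is a *row step* if $\min\{l,4d-l\}\le d$. All other steps, including the last, are *digit steps*. Let $\mu(l)$ be the number of row steps among the first $l$ steps. An occurrence of colour $c$ gets cells $Z_0,\dots,Z_{4d}$, where $Z_l$ has
$$\text{row }(\mu(l),z'_l)\qquad\text{and digit }(c,\ l-\mu(l),\ z''_l).$$
In $Z_{4d}$ the colour $c$ is replaced by 0. The last cell is then common to all occurrences of one equation, and every other cell belongs to one occurrence only.

Consecutive cells share their digit at a row step, and share their row at a digit step. So each *domino* $\{Z_{l-1},Z_l\}$ is a rectangle. The cells $Z_0$ of one unknown share their row, so they also form a rectangle. These are all the given rectangles.

Let $X_j$ indicate whether the rectangle of unknown $j$ is chosen. Along each of its occurrences, exact covering forces the indicators of the dominoes to be $1-X_j,\ X_j,\ 1-X_j,\dots$. The last one is $X_j$, since $4d$ is even. The final cells therefore express the original equations.

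The row set of a domino is determined by its step, one half-address and one further coordinate value. So is its digit set, given the colour. The rectangles of the unknowns add $O(q^d)$ sets. □

**Proposition 6.2.** *If $q^{2d}\ge N$, solvability of a sparse system of size $N$ reduces to feasibility of $\mathbf P$ in an acyclic network with one destination, $O(dq^{d+1})$ nodes and $O(dN+dq^{d+1})$ links. The reduction takes time polynomial in $d$ and $q^{2d}$.*

**Proof.** Apply Lemma 6.1. Give the digits distinct powers of 4 as values. Let $\omega(S)$ be the total value of a digit set $S$. For a row $\rho$, let $\tau^+_\rho$ be the total value of the digits of its cells, and put
$$\tau^-_\rho=\sum_{R\times S:\,\rho\in R}\omega(S)-\tau^+_\rho\ \ge 0,$$
where the sum is over the given rectangles. There are no carries in base 4. So a subfamily is an exact cover precisely when, for each $\rho$, its rectangles meeting row $\rho$ have $\sum\omega(S)=\tau^+_\rho$.

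The network has a destination $t$ and three layers.

- For each digit set $S$ and each $\kappa\in\{1,2\}$ there is a source. Let $g$ be the number of given rectangles $R\times S$ with $|R|=\kappa$. The source has demand $(g+1)\kappa\omega(S)$ and a direct link to $t$ of capacity $\kappa\omega(S)$. For each of the $g$ rectangles it has links to $v^+_R$ and $v^-_R$, with capacities equal to its demand.
- For each row set $R$ there are nodes $v^+_R$ and $v^-_R$. Each has its own demand $|R|W$, where the integer $W$ exceeds the total demand of the first layer. For each $\rho\in R$, node $v^\pm_R$ has a link of capacity $2W-1$ to $y^\pm_\rho$.
- For each row $\rho$ there are nodes $y^+_\rho$ and $y^-_\rho$. Node $y^\pm_\rho$ has a link to $t$ of capacity $g_\rho W+\tau^\pm_\rho$, where $g_\rho$ is the number of row sets containing $\rho$.

The capacities of the links entering $t$ sum to the total demand, so a feasible routing saturates all of them. Saturation of its direct link forces a source to use exactly $g+1$ links, each carrying $\kappa\omega(S)$. A node $v^\pm_R$ with $|R|=2$ must use both its links, because its own demand is $2W$.

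Choose a rectangle $R\times S$ if its link to $v^+_R$ is used. This link contributes exactly $\omega(S)$ to $y^+_\rho$ for each $\rho\in R$. The demands of the second layer contribute $g_\rho W$. Saturation of the links $y^+_\rho\to t$ now shows that the chosen rectangles form an exact cover.

Conversely, take an exact cover. Use the link to $v^+_R$ for each chosen rectangle, and the link to $v^-_R$ for each other rectangle. Give weight 3 to the direct links, weight 2 to the unused links, and weight 1 to the rest. These weights generate the required splits, and all capacities are respected. □

To prove Theorem 2.1(c), first let $N=m\le n^{2-\varepsilon}$. Take $d=\lceil2/\varepsilon\rceil$ and $q=\lceil N^{1/(2d)}\rceil$. The network has $O(N^{(d+1)/(2d)})=O(n)$ nodes and $O(m)$ links, with constants depending on $\varepsilon$.

For unrestricted $m$, take $N=\lfloor m/\log^2n\rfloor$, $q=2$ and $d=\lceil\frac12\log N\rceil$. There are then $O(\sqrt N\log N)=O(n)$ nodes and $O(N\log N)=O(m)$ links.

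## 7 Sparse networks with small data

The preceding reductions use long numbers. In sparse networks we can instead spread the system over $\Theta(n)$ capacity constraints, each checking $O(\log n)$ bits. The next proposition proves Theorem 2.1(d).

**Proposition 7.1.** *A sparse system of size $N\ge2$ can be transformed in polynomial time into an acyclic instance with $O(N/\log N)$ nodes, in- and out-degrees at most 2, and data bounded by $N^{O(1)}$. Problem $\mathbf P_1$ is feasible if the system is solvable, and $\mathbf P$ is infeasible otherwise.*

**Proof.** *Clusters.* Put $\alpha=\lceil\sqrt{N/\log N}\rceil$ and $\theta=\lfloor9\lceil N/\alpha\rceil/\alpha\rfloor+1=O(\log N)$. Divide the equations evenly among $\alpha$ right clusters $J$. Assign the unknowns one by one to $\alpha$ left clusters $I$, as follows.

Call a pair $(I,J)$ full if it already has at least $\theta$ occurrences. An unknown occurs in at most three right clusters. Each of them forms a full pair with at most $3\lceil N/\alpha\rceil/\theta<\alpha/3$ left clusters. So some left cluster forms a full pair with none of them, and we assign the unknown to it. In the end every pair has at most $\theta+2$ occurrences.

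*Blocks.* Put $\beta=\lceil\frac14\log N\rceil$, and divide each cluster into as few blocks of at most $\beta$ elements as possible. The total number of blocks is $M=O(N/\log N)$. A *state* of a left block assigns values to its unknowns. A state of a right block marks one occurrence in each of its equations with 1, and the others with 0. Either kind of state gives a bit to every occurrence involving the block. Number the states $0,\dots,3^\beta-1$, with repetitions if needed, and put $q=2(3^\beta-1)=O(N^{0.4})$.

Fix a pair $(I,J)$ and give its occurrences the values $1,2,4,\dots$. For a block $Y$ of $I$, let $\chi^{IJ}_Y(l)$ be the total value of those occurrences to which state $l$ gives the bit 1. For a block $Y$ of $J$, let it be the negative of this total. The system is solvable exactly when states $l_Y$ can be chosen so that the two bits of every occurrence agree, that is,
$$\sum_{Y\text{ in }I\text{ or }J}\chi^{IJ}_Y(l_Y)=0\qquad\text{for all }(I,J). \tag{6}$$
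Put $P=2q+2M+1$, and define on $\{0,\dots,q\}$
$$F^{IJ}_Y(2l)=2P^2\chi^{IJ}_Y(l),\qquad F^{IJ}_Y(2l+1)=2P .$$
We omit the superscripts when the pair is fixed.

*Network.* Left cluster $I$ has reference sources $s_1,\dots,s_q$ and two sources $s_Y,\bar s_Y$ for each block. All of them are linked to two nodes $v_I^+$ and $v_I^-$. Right cluster $J$ has reference destinations $t_1,\dots,t_q$ and two destinations $t_Y,\bar t_Y$ for each block. All of them have links from two nodes $v_J^+$ and $v_J^-$. For each pair there is an *upper* link $v_I^+\to v_J^+$ and a *lower* link $v_I^-\to v_J^-$. The numbers of nodes and links are $O(M+\alpha q+\alpha^2)=O(N/\log N)$.

A source $s$ of $I$ has exactly two paths to a destination $t$ of $J$. The length of the lower path minus the length of the upper path has the form
$$\pi(s)-\pi(t)-\zeta_{IJ}. \tag{7}$$
The weights can give arbitrary values to the numbers $\pi(s)$, $\pi(t)$ and $\zeta_{IJ}$. The fraction $\varphi$ of the demand sent on the upper link is 1, $1/2$ or 0, according as (7) is positive, zero or negative.

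*Demands and capacities.* For each pair $(I,J)$ create the following demands, with labels $\lambda$.

| Demand | Range | Label $\lambda$ |
|---|---|---|
| $(s_j,t_j)$ | $j\le q$ | $-1$ |
| $(s_j,t_{j+1})$ | $j<q$ | $+1$ |
| $(s_Y,t_j)$ | $Y$ in $I$, $j\le q$ | $F_Y(j)-F_Y(j-1)$ |
| $(\bar s_Y,t_j)$ | $Y$ in $I$, $j\le q$ | $0$ |
| $(s_j,t_Y)$ | $Y$ in $J$, $j\le q$ | $F_Y(j-1)-F_Y(j)$ |
| $(s_j,\bar t_Y)$ | $Y$ in $J$, $j\le q$ | $0$ |

Let $M_{IJ}$ be the number of blocks in $I$ and $J$ together, and put
$$\Gamma_{IJ}=-q-\sum_{Y\text{ in }I}F_Y(0)-\sum_{Y\text{ in }J}F_Y(q).$$
Let $K$ be the least integer exceeding $|\Gamma_{IJ}|+\sum|\lambda|$ for every pair. A demand with label $\lambda$ has volume $2K+\lambda$. The upper link has capacity $2Kq(1+M_{IJ})+\Gamma_{IJ}$. The capacity of the lower link is the rest of the total demand of the pair. Both capacities are positive. All other links get capacity equal to the total demand. Since $\theta=O(\log N)$, all these numbers are $N^{O(1)}$.

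*A solution gives a routing.* Take states satisfying (6). Put $\zeta_{IJ}=0$, $\pi(t_j)=j-\frac23$ and $\pi(s_j)=j-\frac13$. Give the value $\pi=2l_Y$ to $s_Y$ or $t_Y$, and the value $q-2l_Y$ to its barred copy. No demand is split.

For each pair, exactly $q$ reference demands use the upper link, and so do exactly $q$ demands per block. Their labels sum to $\Gamma_{IJ}+\sum_YF_Y(2l_Y)=\Gamma_{IJ}$. Both links are therefore exactly full, and $\mathbf P_1$ is feasible.

*A routing gives a solution.* Take a feasible ECMP routing and fix a pair. Its upper link is saturated. Hence $\sum\varphi\lambda-\Gamma_{IJ}$ is a multiple of $K$. Its absolute value is less than $K$, so
$$\sum\varphi\lambda=\Gamma_{IJ}. \tag{8}$$
The demands between reference nodes contribute $-q+E$ to the left side, where $0\le E<2q<P$. All other terms are multiples of $P$, and so is $\Gamma_{IJ}+q$. Thus $E=0$. This means that each $(s_j,t_j)$ uses only the upper link and each $(s_j,t_{j+1})$ only the lower one, that is,
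$$\pi(t_1)+\zeta_{IJ}<\pi(s_1)<\pi(t_2)+\zeta_{IJ}<\dots<\pi(t_q)+\zeta_{IJ}<\pi(s_q). \tag{9}$$

By (9), the fractions for $(s_Y,t_1),\dots,(s_Y,t_q)$ consist of some number $\xi_Y$ of ones, then at most one half, then zeros. Likewise, the fractions for $(s_1,t_Y),\dots,(s_q,t_Y)$ consist of $\xi_Y$ zeros, then at most one half, then ones. After telescoping, (8) says that a sum of $M_{IJ}$ terms is zero. The term of block $Y$ is $F_Y(\xi_Y)$ if there is no half, and the mean of $F_Y(\xi_Y)$ and $F_Y(\xi_Y+1)$ otherwise.

Modulo $P^2$, a value at an even argument is 0, a value at an odd argument is $2P$, and a mean is $P$. Since $2PM<P^2$, there are no halves and every $\xi_Y$ is even. So the states $\xi_Y/2$ satisfy (6) for this pair.

It remains to show that $\xi_Y$ does not depend on the pair. For a left block, let $\nu$ be the number of reference sources of its cluster with $\pi(s_j)<\pi(s_Y)$. This number does not depend on $J$. By (9), $\xi_Y\in\{\nu,\nu+1\}$, and only one of these values is even. For a right block, let $\nu$ count the reference destinations with $\pi(t_j)<\pi(t_Y)$. Then $\xi_Y\in\{\nu-1,\nu\}$, and the same argument applies. Hence the system is solvable.

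*Degrees.* Finally, attach the incoming links of each node $v_I^\pm,v_J^\pm$ through a binary in-tree, and its outgoing links through a binary out-tree. The new links get capacity equal to the total demand. The size grows by a constant factor. Each demand still has exactly two paths, and (7) keeps its form, so the proof is unchanged. □

**Remark 7.2.** The three reductions also work for bidirected networks with symmetric weights. In each construction the nodes can be placed on integer levels so that each chain lies on one level and every other link goes upwards. Add the missing reverse links with capacity 0. A feasible routing cannot use them, so infeasible instances stay infeasible.

For a feasible instance, add to each weight a large number $\Lambda$ times the level difference of the link, and give the reverse link the same weight. Comparisons between the old paths are unchanged, while a path using a new link pays at least $2\Lambda$ extra. Applied to Lemma 5.1, this also shows that the largest number of unique-shortest-path systems in an undirected graph with $O(n)$ nodes and $O(m)$ edges is $2^{\Theta(m\log(2+n^2/m))}$. This extends the order $2^{\Theta(n^2)}$ of [8], [9] to every density.

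## 8 Final remarks

For all-pairs traffic, the quantity $m\log(2+n^2/m)$ gives the worst-case order of three things: the logarithm of the number of admissible routings, the number of integer variables needed to represent them, and the logarithm of the size of a search tree built with routing cuts. Under ETH it is also the best possible exponent for any exact algorithm on binary-coded data. In this sense, the LP-generated cuts of [1] combined with branching destination by destination already form an optimal method.

These are worst-case statements, tight up to a constant in the exponent, and we have not tested the procedure numerically. In particular, a practical gap between ECMP and single-path routing for all-pairs traffic is compatible with our bounds.

Several cases remain open. For ECMP with few destinations and $m=n^{2-o(1)}$, our exponents differ by a factor of up to $\log^2n$. For single-path routing with $k=o(m/n)$, we give only an upper bound. With polynomially bounded data, we have proved optimality among all algorithms only for sparse networks with $\Theta(n)$ destinations.
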